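\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\Dih}{Dih}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{Uniqueness in Finite Alphabet Phase Retrieval,\\ with the Sharp Failure Rate}
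\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a periodic signal over a finite alphabet is determined by its Fourier magnitudes. For generic alphabets, Bendory, Edidin and Gonzalez reduced this question to a combinatorial one about homometric partitions, which they left open. We prove that if the alphabet is generic and has at least three letters, one of which may be zero, then almost every signal of length $N$ is determined up to shift and reflection. No condition is imposed on the factorization of $N$, and the letters may have any fixed positive frequencies. The probability of failure is $\exp(-\Theta(\Psi(N)))$, where $\Psi(N)=\min_{q\mid N}(q+(N/q)\log N)$. The same holds on periodic grids of any fixed dimension. For almost all lengths we also find the leading constant in the exponent.
\end{abstract}

\section{Introduction}

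An X-ray diffraction experiment records the Fourier magnitudes of the electron density of a crystal, and loses the phases. Prior knowledge has to make up for this loss. Two kinds are always available: most of the unit cell is empty, and the rest is occupied by a few species of atoms. Patterson~\cite{Pat} exhibited many different arrangements of identical atoms with a common diffraction pattern. He also suggested that a second species would often remove such ambiguities.

Bendory, Edidin and Gonzalez~\cite{BEG} modeled a crystal by a signal on $\Z_N$ with entries in an alphabet of $K$ letters. Each signal partitions $\Z_N$ according to its letters. Their main theorem says that for a generic alphabet containing zero, two signals have equal Fourier magnitudes exactly when their partitions are homometric, that is, have the same difference multi-sets. This converts the problem into a combinatorial one, but does not say whether a signal can be recovered. They proved recovery when every non-zero letter occurs once, and gave numerical evidence for $K=3$ and $N\le 13$.

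Other uniqueness results concern different models. Generic uniqueness for sparse real signals was conjectured in~\cite{BE}, and proved for sparsity in a generic basis in~\cite{ES}. Building on~\cite{GR}, Zhang and Zhang~\cite{ZZ} obtained local stability on a known random support of size $N^{1-\varepsilon}$, and global stability for non-negative signals on a known random support of size of order $\sqrt N$. Homometric five-point subsets of $\Z_N$ are classified in~\cite{EJ}. Kogler's proof of the Odlyzko--Poonen conjecture~\cite{Kog} shows that almost every binary sequence is determined by its \emph{aperiodic} autocorrelation. Cross-correlations of two signals are also known to restore uniqueness in the aperiodic setting~\cite{RDN}. The last two results rest on unique factorization of polynomials, which is not available for periodic signals.

In this paper we strengthen the conclusion of the theorem of~\cite{BEG} from ``homometric'' to ``equal up to shift and reflection'', outside an exceptional set whose size we determine. Let $x$ have independent entries from a generic alphabet with $K\ge3$ letters, with frequencies $p_1\ge\dots\ge p_K>0$. Call $x$ \emph{ambiguous} if its Fourier magnitudes do not determine it up to shift and reflection among all signals over the alphabet. Theorems~\ref{thm:main} and~\ref{thm:lower} show that for every large $N$,
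\begin{equation}\label{eq:Psi}
e^{-C\Psi(N)}\le \PP(x\text{ is ambiguous})\le e^{-c\Psi(N)},
\qquad
\Psi(N)=\min_{q\mid N}\Big(q+\frac Nq\log N\Big).
\end{equation}
We always have $\Psi(N)\ge2\sqrt{N\log N}$. This is the order of $\Psi(N)$ for powers of two, while for primes $\Psi(N)$ has order $N$. The alphabet $\{0,\alpha,\beta\}$ describes two species of atoms, so~\eqref{eq:Psi} confirms Patterson's suggestion in this model, at any fixed sparsity. For a set of lengths of density one, Theorem~\ref{thm:exact} gives the exact exponent:
\[
\PP(x\text{ is ambiguous})=(p_1p_2)^{(1+o(1))q_N},
\]
where $q_N$ is the least divisor of $N$ that is at least $\sqrt N$.

The proof has a global and a local part. The positions of one letter leave only $e^{o(N)}$ candidates for the missing phases. The positions of a second letter then eliminate every candidate that is far from a shift or a reflection. What remains are small perturbations of $x$. We control these by an uncertainty principle, and this is where the divisors of $N$ enter.

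\begin{remark}
We prove~\eqref{eq:Psi} on every abelian group of order $N$ with a bounded number of generators, which includes three-dimensional grids. The local part works for two letters as well. The global part does not, and we do not settle the case $K=2$.
\end{remark}

Section~\ref{sec:background} fixes notation and collects the tools. Section~\ref{sec:binary} proves two results on binary signals, and Section~\ref{sec:finite} derives the main theorem from them. Section~\ref{sec:examples} constructs ambiguous signals and shows that the rate is sharp. Section~\ref{sec:ext} treats partitions of a given type and lists open questions.

\section{Background}\label{sec:background}

Throughout, $G$ is an abelian group of order $N$ generated by $r$ elements, and $0<\delta\le1/3$. The numbers $r$ and $\delta$ are fixed and $N$ is large. Positive constants $c,C,\dots$ and the symbols $O(\cdot)$, $o(\cdot)$ depend only on $r$ and $\delta$, unless we say otherwise.

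A signal is a function on $G$. We write $\|x\|$ for its Euclidean norm, $e_t$ for the standard basis, and $\one$ for the constant signal. For a character $\chi$ we put $\hat x(\chi)=\sum_t x[t]\chi(t)$, so that $\sum_\chi|\hat x(\chi)|^2=N\|x\|^2$. For real signals $f,g$ let
\[
a_{f,g}[h]=\sum_{t\in G}\big(f[t]g[t+h]+g[t]f[t+h]\big).
\]
Its Fourier transform is $2\operatorname{Re}(\hat f\,\overline{\hat g})$. The \emph{periodic autocorrelation} $a_x=\frac12a_{x,x}$ has transform $|\hat x|^2$.

\subsection{Alphabets and partitions}

An alphabet is a set $S=\{\alpha_1,\dots,\alpha_K\}$ of $K$ real numbers. A signal $x\in S^G$ defines the ordered partition $A_i=\{t:x[t]=\alpha_i\}$, whose parts may be empty. We denote the indicator of $A_i$ by $f_i$. For a second signal $y\in S^G$ we use $B_i$ and $g_i$.

\begin{definition}
The partitions of $x$ and $y$ are \emph{homometric} if $a_{f_i,f_j}=a_{g_i,g_j}$ for all $i,j$. Let $\Dih(G)$ be the group of permutations $t\mapsto h\pm t$ of $G$. The signals, or their partitions, are \emph{equivalent} if $y=\sigma x$ for some $\sigma\in\Dih(G)$. The signal $x$ is \emph{ambiguous} if $a_y=a_x$ for some $y\in S^G$ not equivalent to $x$.
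\end{definition}

The function $a_{f_i,f_j}$ records the differences between $A_i$ and $A_j$ up to sign, so this is the notion of homometry used in~\cite{BEG}. We make genericity explicit and independent of $N$.

\begin{definition}
An alphabet is \emph{generic} if the products $\alpha_i\alpha_j$, $i\le j$, of its non-zero letters are linearly independent over $\Q$.
\end{definition}

Almost every alphabet is generic, and so is almost every alphabet containing zero. One example is $\{0,1,\sqrt[3]{2}\}$. The next theorem is the main result of~\cite{BEG}, stated there for $\Z_N$. We include a proof that works in any $G$.

\begin{theorem}[Bendory--Edidin--Gonzalez]\label{thm:BEG}
Over a generic alphabet, $a_x=a_y$ if and only if the partitions of $x$ and $y$ are homometric.
\end{theorem}

\begin{proof}
We have $2a_x=\sum_{i,j}\alpha_i\alpha_ja_{f_i,f_j}$, which gives one direction. Conversely, $a_x=a_y$ and genericity give $a_{f_i,f_j}=a_{g_i,g_j}$ whenever $\alpha_i\alpha_j\ne0$. If $\alpha_k=0$, write $f_k=\one-\sum_{i\ne k}f_i$. The signal $a_{\one,f_i}$ is the constant $2|A_i|=a_{f_i,f_i}[0]$, so the remaining equalities follow by bilinearity.
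\end{proof}

\subsection{Fourier supports of integer signals}

The \emph{orbit} of a character $\chi$ of order $d$ is $O=\{\chi^k:\gcd(k,d)=1\}$. It has $\varphi(d)\ge\sqrt{d/2}$ elements. If $f$ is integer valued, then $\hat f(\chi)\in\Z[\zeta_d]$, where $\zeta_d=e^{2\pi i/d}$, and the values of $\hat f$ on $O$ are the Galois conjugates of $\hat f(\chi)$. In particular $\supp\hat f$ is a union of orbits.

For a union of orbits $\Sigma$, let $V_\Sigma$ be the space of rational signals whose transform is supported in $\Sigma$. It has dimension $|\Sigma|$. Since $\Q[G]$ is a product of fields indexed by the orbits, every translation invariant subspace of $\Q^G$ is some $V_\Sigma$.

For a non-zero signal $D$ we set
\[
w(D)=|\supp D|,\qquad n(D)=|\supp\hat D|,\qquad \psi(D)=w(D)+\Lambda(n(D)),
\]
where $\Lambda(n)=n\log(eN/n)\ge n$.

\begin{lemma}\label{lem:orbits}
For each $\varepsilon>0$, at most $C_\varepsilon e^{\varepsilon n}$ unions of orbits have size at most $n$. In particular, there are $e^{o(N)}$ unions of orbits. At most $C9^n$ signals $D\in\{0,\pm1\}^G$ have $n(D)\le n$.
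\end{lemma}

\begin{proof}
At most $d^r$ characters have order $d$. Hence
\[
\sum_\Sigma e^{-\varepsilon|\Sigma|}=\prod_O(1+e^{-\varepsilon|O|})\le\exp\Big(\sum_{d\ge1}d^re^{-\varepsilon\sqrt{d/2}}\Big)=:C_\varepsilon .
\]
A vector in a space of dimension at most $n$ is determined by at most $n$ fixed coordinates, so the space contains at most $3^n$ vectors with entries $0,\pm1$ (compare~\cite{Odl}). Now take $\varepsilon=1$ and use $3e<9$.
\end{proof}

Meshulam's uncertainty principle~\cite[Theorem 1.2]{Mes} states that if $d_1<d_2$ are consecutive divisors of $N$ and $d_1\le w(D)\le d_2$, then $n(D)\ge N(d_1+d_2-w(D))/(d_1d_2)$. In other words, $(w(D),n(D))$ lies on or above the segment from $(d_1,N/d_1)$ to $(d_2,N/d_2)$. Therefore
\begin{equation}\label{eq:mes}
w(D)+\lambda\, n(D)\ge\min_{q\mid N}(q+\lambda N/q)\qquad\text{for all }\lambda>0 .
\end{equation}

\begin{lemma}\label{lem:psi}
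Every non-zero signal $D$ satisfies $\psi(D)\ge\Psi(N)/3$.
\end{lemma}

\begin{proof}
If $n(D)\le N^{2/3}$, then $3\psi(D)\ge w(D)+n(D)\log N\ge\Psi(N)$ by~\eqref{eq:mes}. Otherwise use~\eqref{eq:mes} with $\lambda=1$. One of $q$ and $N/q$ is at least $q_N$, so $\psi(D)\ge q_N$. Thus
$\Psi(N)\le q_N+\sqrt N\log N\le q_N+n(D)\le2\psi(D)$.
\end{proof}

\subsection{Lattices and concentration}

The determinant of a lattice is its covolume in its own span. We use the reverse Minkowski theorem of~\cite{RS}.

\begin{theorem}[Regev--Stephens-Davidowitz]\label{thm:RS}
There is an absolute constant $C_0$ with the following property. If $\cL$ is a Euclidean lattice of rank at most $n$, all of whose non-zero sublattices have determinant at least $1$, then
$\sum_{z\in\cL}\exp(-C_0\log^2(2n)\|z\|^2)\le3/2$.
\end{theorem}

We also need a standard consequence of the bounded differences inequality~\cite{McD}.

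\begin{lemma}\label{lem:conc}
Let $z\in\{0,1\}^G$ have independent entries, let $\Phi\colon\R^G\to[0,\infty)$ be $1$-Lipschitz, and put $\mu=(\E\Phi(z)^2)^{1/2}$. For $s>0$, each of the events $\Phi(z)\ge\mu+s\sqrt N$ and $\Phi(z)\le\mu-s\sqrt N$ has probability at most $e^{-2s^4N}$.
\end{lemma}

\begin{proof}
Let $\mathcal A\subset\{0,1\}^G$ be either event, assumed non-empty, and let $\Delta$ be the Hamming distance from $z$ to $\mathcal A$. For all $z$ we have $\mu+s\sqrt N\le\Phi(z)+\sqrt\Delta$ in the first case, and $\Phi(z)\le\mu-s\sqrt N+\sqrt\Delta$ in the second. Taking $L^2$ norms gives $\E\Delta\ge s^2N$ in both. By the bounded differences inequality, $\PP(\Delta=0)\le\exp(-2(\E\Delta)^2/N)$.
\end{proof}

\section{Binary signals}\label{sec:binary}

We first bound the number of binary signals with given Fourier magnitudes. As in the work of Rosenblatt~\cite{Ros}, the starting point is that their Fourier coefficients are factors of fixed cyclotomic integers. When there are too many factors to list, we count lattice points instead.

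\begin{proposition}\label{prop:count}
Uniformly in $f\in\{0,1\}^G$, the number of $g\in\{0,1\}^G$ with $|\hat g|=|\hat f|$ is $e^{o(N)}$.
\end{proposition}

\begin{proof}
Fix a character $\chi_O$ in each orbit $O$, and let $d=d_O$ be its order. Put $\nu_O=|\hat f(\chi_O)|^2$ and $\beta_O=\hat g(\chi_O)$. Then $\beta_O\overline{\beta_O}=\nu_O$ in $\Z[\zeta_d]$. We sort the signals $g$ into $e^{o(N)}$ classes, each of size $e^{o(N)}$.

Let $d_0=N^{1/(2r+2)}$. Call $O$ \emph{long} if $d>d_0$ and $\nu_O\ne0$. At most $d_0^{r+1}=\sqrt N$ characters have order at most $d_0$. For each of them, $\hat g(\chi)$ is determined by the sums of $g$ over the cosets of $\ker\chi$. So the values $\beta_O$ on the orbits that are not long can be chosen in at most $(N+1)^{d_0\sqrt N}=e^{o(N)}$ ways.

\emph{Step 1: primes dividing $N$.} Let $\ell\mid N$ be a prime and $O$ a long orbit. Write $d=\ell^ad'$ with $\ell\nmid d'$, and let $b$ be the order of $\ell$ modulo $d'$. There are $|O|/(\varphi(\ell^a)b)$ primes of $\Z[\zeta_d]$ above $\ell$. Since $\ell^b>d'$, we have $a+b\ge\log d_0/\log\ell$. If $a\ge1$, then $\varphi(\ell^a)b\ge(\ell-1)ab\ge\ell(a+b)/4$. The orbits with $a=0$ contain at most $N/\ell$ characters altogether. Hence the number of pairs $(O,\fp)$, with $O$ long and $\fp$ a prime of $\Z[\zeta_d]$ dividing $N$, is at most
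\begin{equation}\label{eq:ram}
\frac{5N}{\log d_0}\sum_{\ell\mid N}\frac{\log\ell}{\ell}=O\Big(\frac{N\log\log N}{\log N}\Big).
\end{equation}
Here the primes $\ell\le\log N$ are handled by Mertens' estimate, and the others contribute at most $1$ to the sum.

For a long orbit let $k_O=\lceil|O|/\sqrt{\log N}\rceil$, so that $\sum k_O\le2N/\sqrt{\log N}$. Call a long orbit \emph{rich} if $\nu_O$ has at least $2k_O$ distinct prime ideal divisors that do not divide $N$, and \emph{poor} otherwise.

\emph{Step 2: poor orbits.} By~\eqref{eq:ram}, the numbers $\nu_O$ of the poor orbits have $k=O(N/\sqrt{\log N})$ prime divisors in total. The norm of $\beta_O$ is at most $N^{|O|}$. So the exponents in the factorizations of the ideals $(\beta_O)$ add up to at most $m=\lfloor N\log_2N\rfloor$, and these ideals can be chosen in at most $\binom{m+k}{k}=e^{o(N)}$ ways.

If two possible values of $\beta_O$ generate the same ideal, their quotient is a unit whose conjugates all have modulus $1$. By Kronecker's theorem it is one of at most $2d$ roots of unity. As $\log(2d)/\varphi(d)\to0$, the product of the numbers $2d$ over long orbits is $e^{o(N)}$. Thus the values $\beta_O$ on poor orbits can be chosen in $e^{o(N)}$ ways.

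\emph{Step 3: rich orbits.} For each rich orbit fix $k_O$ prime divisors of $\nu_O$ that do not divide $N$, no two of them complex conjugate. For each such $\fp$, one of $\fp,\overline\fp$ divides $\beta_O$. Choose one that does, and let $\fa_O$ be the product of the chosen primes. Then $\beta_O\in\fa_O$, and the family $(\fa_O)$ has at most $2^{\sum k_O}=e^{o(N)}$ possible values. A prime not dividing $d$ has norm congruent to $1$ modulo $d$, so its norm exceeds $d_0$. Therefore
\begin{equation}\label{eq:norm}
|\Z[\zeta_d]/\fa_O|\ge R^{|O|},\qquad R=\exp\Big(\frac{\sqrt{\log N}}{2r+2}\Big).
\end{equation}

Put two signals in the same class if they have the same $\fa_O$ on rich orbits and the same $\beta_O$ on all others. Their difference is then a vector of norm at most $\sqrt N$ in the translation invariant lattice
\[
\cL=\{z\in\Z^G:\ \hat z(\chi_O)\in\fa_O\text{ for rich }O,\ \ \hat z(\chi_O)=0\text{ for all other }O\}.
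\]

\emph{Step 4: short vectors of $\cL$.} We claim that $\det\cL'\ge R^{\rank\cL'}$ for every non-zero sublattice $\cL'\subset\cL$. Consider the sublattices that minimize $(\det\cL')^{1/\rank\cL'}$. The standard inequality
\[
\det(\cL_1+\cL_2)\det(\cL_1\cap\cL_2)\le\det\cL_1\det\cL_2
\]
shows that a sum of minimizers is a minimizer; see~\cite{Gra}. Summing the translates of one minimizer gives a translation invariant minimizer $\cL'$. Its rational span is $V_\Sigma$ for a union $\Sigma$ of rich orbits.

The lattice $\Z^G\cap V_\Sigma$ has an integer Gram matrix, so its determinant is at least $1$. The map
\[
\Z^G\cap V_\Sigma\longrightarrow\prod_{O\subset\Sigma}\Z[\zeta_{d_O}]/\fa_O,\qquad z\mapsto(\hat z(\chi_O))_O,
\]
is onto. Indeed, for $\gamma\in\Z[\zeta_d]$ the integer signal $z[t]=\operatorname{Tr}_{\Q(\zeta_d)/\Q}(\gamma\overline{\chi_O(t)})$ lies in $V_O$ and has $\hat z(\chi_O)=N\gamma$, and $N$ is invertible modulo $\fa_O$. The kernel contains $\cL'$ with finite index. So $\det\cL'\ge R^{|\Sigma|}$ by~\eqref{eq:norm}, which proves the claim.

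By Theorem~\ref{thm:RS} applied to $R^{-1}\cL$, each class has at most $\frac32\exp(C_0\log^2(2N)N/R^2)=e^{o(N)}$ members.
\end{proof}

For the rest of this section, $f\in\{0,1\}^G$ has independent entries with mean $p\in[\delta,1-\delta]$. Let $\langle\xi\rangle$ be the distance from $\xi\in\R$ to $\Z$, and put $\kappa(\xi)=|1-p+pe^{2\pi i\xi}|$. From $\kappa(\xi)^2=1-4p(1-p)\sin^2\pi\xi$ we get
\begin{equation}\label{eq:char}
\kappa(\xi)\le\exp(-4\delta\langle\xi\rangle^2).
\end{equation}
The next lemma is an inequality of Hal\'asz type~\cite{Hal}. Versions based on many blocks of columns of large rank appear in~\cite{FJZ}. Here the blocks are the translates of a single set.

\begin{lemma}\label{lem:halasz}
There is $c_1>0$ with the following property. Let $\Sigma$ be a union of orbits of size $n\ge1$. Let $L$ be an integer $G\times G$ matrix of rank at least $n/2$ such that $Lz$ depends only on $\hat z|_\Sigma$, for $z\in\R^G$. Then $\PP(Lf=v)\le e^{-c_1\Lambda(n)}$ for every $v$.
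\end{lemma}

\begin{proof}
Choose $I\subset G$ of size $n$ such that the matrix $(\chi(t))_{\chi\in\Sigma,t\in I}$ is invertible. Every translate $I+h$ has the same property. The map $z\mapsto\hat z|_\Sigma$ has real rank $n$ on $\R^G$, and it is injective on signals supported in $I+h$. Hence the columns $Le_t$, $t\in I+h$, span the image of $L$.

Each $t$ lies in $I+h$ for exactly $n$ values of $h$. By Fourier inversion on $(\R/\Z)^G$ and H\"older's inequality,
\[
\PP(Lf=v)\le\int\prod_{t\in G}\kappa(\xi\cdot Le_t)\,d\xi
\le\prod_{h\in G}\Big(\int\prod_{t\in I+h}\kappa(\xi\cdot Le_t)^{N/n}\,d\xi\Big)^{1/N}.
\]
In each inner product keep only $\rank L$ factors with linearly independent columns. For these columns the numbers $\xi\cdot Le_t$ are independent and uniform modulo $1$. The right side is therefore at most $(\int_0^1\kappa^{N/n})^{\rank L}$. By~\eqref{eq:char}, for $s\ge1$ we have
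$\int_0^1\kappa^s\le\min(1-c,Cs^{-1/2})\le(es)^{-2c_1}$ with a suitable $c_1>0$.
\end{proof}

\begin{proposition}[Local uniqueness]\label{prop:local}
There are $\eta,c_2,C>0$ such that for every $\tau\ge0$ the following event has probability at most $Ce^{-c_2\tau}$: some $g\in\{0,1\}^G$ satisfies
\[
a_g=a_f,\qquad 0<\|g-f\|^2\le\eta N,\qquad\psi(g-f)\ge\tau .
\]
\end{proposition}

\begin{proof}
Fix a non-zero $D\in\{0,\pm1\}^G$. Let $\mathcal E_D$ be the event that $f+D$ is binary and $a_{f+D}=a_f$. The first condition prescribes $f$ on $\supp D$, so $\PP(\mathcal E_D)\le e^{-\delta w(D)}$.

The second condition is the linear equation $a_{f,D}=-a_D$. On the Fourier side, the map $z\mapsto a_{z,D}$ is $\hat z\mapsto2\operatorname{Re}(\hat z\overline{\hat D})$. Each set $\{\chi,\overline\chi\}\subset\supp\hat D$ contributes one to its rank. So Lemma~\ref{lem:halasz} gives $\PP(\mathcal E_D)\le e^{-c_1\Lambda(n(D))}$. Let $c_2=\min(\delta,c_1)/4$. If $\psi(D)\ge\tau$, the geometric mean of the two bounds yields
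\[
\PP(\mathcal E_D)\le e^{-2c_2\psi(D)}\le e^{-c_2\tau}e^{-c_2\Lambda(n(D))}.
\]

It remains to bound the sum of $e^{-c_2\Lambda(n(D))}$ over $D$ with $w(D)\le\eta N$. Choose $\lambda\in(0,1)$ with $c_2\log(e/\lambda)\ge\log18$. By Lemma~\ref{lem:orbits}, the terms with $n(D)\le\lambda N$ add up to at most $\sum_{n\ge1}C9^n18^{-n}=C$. Every other term is at most $e^{-c_2\lambda N}$. There are at most $(2e/\eta)^{\eta N}$ terms, and this is at most $e^{c_2\lambda N}$ when $\eta$ is small.
\end{proof}

\section{Signals over an alphabet with at least three letters}\label{sec:finite}

From now on $K\ge3$, and $x\in S^G$ is random with independent entries and
\begin{equation}\label{eq:model}
\PP(x[t]=\alpha_i)=p_i,\qquad p_1\ge\dots\ge p_K\ge\delta .
\end{equation}
Note that $K\le1/\delta$ and $p_i\le1-2\delta$. Put $F_i=f_i-p_i\one$ and $Z=\{\chi:\hat f_1(\chi)=0\}$. For any set $\Sigma$ of characters, $\Pi_\Sigma$ is the orthogonal projection of $\C^G$ onto the signals whose transform is supported in $\Sigma$. An event is \emph{typical} if it fails with probability at most $e^{-cN}$ for large $N$. Here $c$ and the meaning of ``large'' may depend on the fixed parameters in the statement.

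\begin{lemma}\label{lem:spread}
For every $s>0$ there is $\varepsilon(s)\in(0,1)$ such that the following are typical:
\begin{description}
\item{(i)} $\|\Pi_\Sigma F_i\|\le2s\sqrt N$ for all $i$ and all $\Sigma$ with $|\Sigma|\le\varepsilon(s)N$;
\item{(ii)} $|Z|\le\varepsilon(s)N$.
\end{description}
\end{lemma}

\begin{proof}
Take $\varepsilon=\varepsilon(s)\le s^2$ so small that at most $e^{s^4N}$ sets $\Sigma$ have size at most $\varepsilon N$. For each of them, $\E\|\Pi_\Sigma F_i\|^2=p_i(1-p_i)|\Sigma|\le s^2N$. Lemma~\ref{lem:conc} and a union bound give (i).

If $\Sigma$ is a union of orbits with $|\Sigma|>\varepsilon N$, then Lemma~\ref{lem:halasz} with $L=N\Pi_\Sigma$ gives $\PP(Z=\Sigma)\le e^{-c_1\varepsilon N}$. There are $e^{o(N)}$ such sets, which gives (ii).
\end{proof}

The next proposition is the global part of the argument. The operator $T$ in its proof extends the spectral units of~\cite{Ros} by allowing a reflection at some of the frequencies.

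\begin{proposition}\label{prop:global}
For every $\eta>0$ the following is typical. For each partition $(g_i)$ homometric to $(f_i)$ there is $\sigma\in\Dih(G)$ with $\|g_i-\sigma f_i\|^2\le\eta N$ for all $i$.
\end{proposition}

\begin{proof}
Set
\[
s_0=\frac{\min(\sqrt\eta,\delta)}{10},\qquad\theta=\frac{\varepsilon(s_0)s_0^2}{8},\qquad s=\frac{\delta\theta}{25}.
\]
Then $\theta<1/10$ and $s<s_0$. In Steps 1 and 3 we assume the conclusions of Lemma~\ref{lem:spread} for both $s_0$ and $s$.

\emph{Step 1: a small family of orthogonal maps.} Let $(g_i)$ be homometric to $(f_i)$ and let $\chi\notin Z$. Viewed as vectors in $\R^2$, the tuples $(\hat g_i(\chi)/\hat g_1(\chi))_i$ and $(\hat f_i(\chi)/\hat f_1(\chi))_i$ have the same Gram matrix, and both begin with $1$. So they are equal or complex conjugate. Let $\Sigma$ be the set of $\chi\notin Z$ at which they are equal. It is a union of orbits. Define real signals $u,v$ by
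\[
(\hat u,\hat v)=
\begin{cases}
(1,\,0)&\text{on }Z,\\
(\hat g_1/\hat f_1,\,0)&\text{on }\Sigma,\\
(0,\,\hat g_1/\overline{\hat f_1})&\text{elsewhere},
\end{cases}
\]
and define $T\colon\R^G\to\R^G$ by $\widehat{Tz}=\hat u\hat z+\hat v\overline{\hat z}$. Then $T$ is orthogonal, and
\[
T_{tj}=u[t-j]+v[t+j],\qquad\|u\|^2+\|v\|^2=1 .
\]
Homometry gives $|A_i|=|B_i|$, so $T\one=\one$. The transform of $g_i-Tf_i$ vanishes off $Z$ and at the trivial character. Elsewhere its modulus is at most $2|\hat f_i|=2|\hat F_i|$. By Lemma~\ref{lem:spread},
\begin{equation}\label{eq:approx}
\|g_i-Tf_i\|\le2\|\Pi_ZF_i\|\le4s\sqrt N .
\end{equation}

Let $\mathcal T$ be the family of all maps obtained by these formulas from a binary $g_1$ with $|\hat g_1|=|\hat f_1|$ and a union of orbits $\Sigma$ disjoint from $Z$. This family depends only on $f_1$. By Proposition~\ref{prop:count} and Lemma~\ref{lem:orbits}, $|\mathcal T|=e^{o(N)}$.

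\emph{Step 2: the second letter.} Call $j\in G$ \emph{good} for $T$ if $\dist(Te_j,\Z^G)\le\theta$. We claim that the following is typical: every $T\in\mathcal T$ with $\dist(Tf_2,\Z^G)\le4s\sqrt N$ has at least $\delta N/2$ good indices.

Let $J=G\setminus A_1$. Typically $|J|\ge\delta N$, and we condition on an $f_1$ with this property. The entries $f_2[j]$, $j\in J$, are then independent with mean $p_2/(1-p_1)$. This mean lies in $[\delta,1-\delta]$ because $K\ge3$.

Fix $T\in\mathcal T$ with fewer than $\delta N/2$ good indices. By the inequality $1-\cos2\pi\xi\le2\pi^2\langle\xi\rangle^2$ and by~\eqref{eq:char}, for each $t$,
\[
2\pi^2\,\E\big\langle(Tf_2)[t]\big\rangle^2\ge1-\exp\Big(-4\delta\sum_{j\in J}\langle T_{tj}\rangle^2\Big)\ge2\delta\sum_{j\in J}\langle T_{tj}\rangle^2 .
\]
The last step holds because the rows of $T$ are unit vectors and $1-e^{-\xi}\ge\xi/2$ on $[0,4/3]$. Summing over $t$ gives
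\[
\E\dist(Tf_2,\Z^G)^2\ge\frac{\delta}{\pi^2}\sum_{j\in J}\dist(Te_j,\Z^G)^2\ge\frac{\delta^2\theta^2N}{2\pi^2}\ge25s^2N .
\]
The function $z\mapsto\dist(Tz,\Z^G)$ is $1$-Lipschitz. By Lemma~\ref{lem:conc}, the conditional probability that $\dist(Tf_2,\Z^G)\le4s\sqrt N$ is at most $e^{-2s^4N}$. A union bound over $\mathcal T$ proves the claim.

\emph{Step 3: the map is close to a symmetry.} Assume the event of Step 2, and let $T$ come from a homometric partition. By~\eqref{eq:approx} with $i=2$, it has at least $\delta N/2$ good indices. For a good $j$, the unit vector $Te_j$ is within $\theta$ of some $\pm e_t$, so
\[
|u[t-j]+v[t+j]|\ge1-\theta .
\]
Each of $u,v$ has at most $\theta^{-2}$ entries of modulus greater than $\theta$. If both terms above are such entries, then $2j$ lies in a fixed set of size at most $\theta^{-4}$. This accounts for at most $2^r\theta^{-4}$ indices $j$. So for large $N$ some good index has one term of modulus at most $\theta$. It follows that $u$ or $v$ has an entry of modulus at least $1-2\theta$.

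Let $h$ be the position of this entry and $\lambda=\pm1$ its sign. Subtract $\lambda e_h$ from the signal containing it, and call the resulting pair $(u',v')$. Then $\|u'\|^2+\|v'\|^2\le4\theta$. In the formula for $T$, the pair $(e_h,0)$ gives a translation and the pair $(0,e_h)$ gives a reflection. Hence $(u',v')$ gives $T-\lambda\sigma$ for some $\sigma\in\Dih(G)$.

The function $\omega=|\widehat{u'}|+|\widehat{v'}|$ satisfies $\omega\le2$ and $\sum_\chi\omega^2\le8\theta N$. So the set $\Omega=\{\omega>s_0\}$ has size at most $\varepsilon(s_0)N$. By Parseval's identity and Lemma~\ref{lem:spread},
\[
\|(T-\lambda\sigma)F_i\|\le s_0\|F_i\|+2\|\Pi_\Omega F_i\|\le5s_0\sqrt N .
\]
Together with~\eqref{eq:approx} and $T\one=\one$, this gives
\[
\|g_i-p_i\one-\lambda\sigma F_i\|\le9s_0\sqrt N\qquad\text{for all }i .
\]
Suppose $\lambda=-1$ and take $i=K$. The vector on the left has entries in $\Z-2p_K$, and $2\delta\le2p_K\le2/3$. Each entry then has modulus at least $\delta>9s_0$, a contradiction. So $\lambda=1$ and $\|g_i-\sigma f_i\|^2\le81s_0^2N\le\eta N$.
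\end{proof}

Combining the global and local statements gives our main result.

\begin{theorem}[Uniqueness]\label{thm:main}
There are $c>0$ and $N_*$, depending only on $r$ and $\delta$, with the following property. Let $G$ be an abelian group of order $N\ge N_*$ with $r$ generators. Let $S$ be a generic alphabet with $K\ge3$ letters, one of which may be zero, and let $x$ be distributed as in~\eqref{eq:model}. Then, with probability at least $1-e^{-c\Psi(N)}$, every $y\in S^G$ with $|\hat y|=|\hat x|$ is equivalent to $x$.
\end{theorem}

\begin{proof}
Take $\eta$ from Proposition~\ref{prop:local}. Suppose that $x$ is ambiguous and that the event of Proposition~\ref{prop:global} holds. Let $y$ be inequivalent to $x$ with $a_y=a_x$. By Theorem~\ref{thm:BEG} the two partitions are homometric. After replacing $y$ by $\sigma^{-1}y$, we have
\begin{equation}\label{eq:near}
y\ne x,\qquad a_{g_i}=a_{f_i}\quad\text{and}\quad\|g_i-f_i\|^2\le\eta N\quad\text{for all }i .
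\end{equation}
Some $g_i-f_i$ is non-zero, and then $\psi(g_i-f_i)\ge\Psi(N)/3$ by Lemma~\ref{lem:psi}. Proposition~\ref{prop:local}, applied to each $f_i$, gives
\[
\PP(x\text{ is ambiguous})\le e^{-cN}+KCe^{-c_2\Psi(N)/3}.
\]
The theorem follows because $\sqrt N\le\Psi(N)\le2N$.
\end{proof}

\section{Homometric partitions that are not equivalent}\label{sec:examples}

We keep the hypotheses of Theorem~\ref{thm:main}. Two constructions show that its rate cannot be improved. The first is the classical device of reflecting one factor of a product~\cite{RoS}.

\begin{example}\label{ex:factor}
Choose $\gamma\in G$ of order at least $N^{1/r}$, and write $k$ for $k\gamma$. For $2\le i\le K$ let
\[
A_i=4(i-2)+\{0,1,3\},\qquad B_i=4(i-2)+\{0,2,3\},
\]
and let $A_1,B_1$ consist of the remaining elements. The polynomials $1+z+z^3$ and $1+z^2+z^3$ have equal modulus on the unit circle. So at each character the tuples $(\hat f_i)_{i\ge2}$ and $(\hat g_i)_{i\ge2}$ differ by one factor of modulus $1$. This extends to $i=1$, since $\sum_i\hat f_i=\sum_i\hat g_i=0$ at non-trivial characters and $|A_1|=|B_1|$. Hence the partitions are homometric.

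For large $N$, the only element of $\Dih(G)$ taking $A_2$ to $B_2$ is $t\mapsto3-t$. It takes $A_3$ to $\{-1,-2,-4\}\ne B_3$. So the partitions are not equivalent.
\end{example}

The second construction changes the signal only on two cosets of a subgroup.

\begin{example}\label{ex:coset}
Let $H$ be a subgroup of order $q\le N/24$, and fix $h\notin H$. Suppose that $x=\alpha_1$ on $H$, that $x=\alpha_2$ on $h+H$, and that all other cosets of $H$ have one and the same vector of letter counts. The most likely count vector has probability at least $(N+1)^{-K}$, so this event has probability at least $(p_1p_2)^q(N+1)^{-KN/q}$.

Form $y$ by exchanging the letters on $H$ and $h+H$. If $\chi$ is non-trivial on $H$, then $\hat g_i(\chi)=\hat f_i(\chi)$, because $g_i-f_i$ is constant on cosets. If $\chi$ is trivial on $H$, then $\hat g_i(\chi)=\chi(h)\overline{\hat f_i(\chi)}$, because $g_i$ and $t\mapsto f_i[h-t]$ have the same sum on every coset. So the partitions are homometric.

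Suppose that $y=\sigma x$. Then $\sigma$ is not the identity, so it has at most $2^r$ fixed points, and its cycles contain at least $(N-2^r)/3$ disjoint pairs $\{t,\sigma t\}$. At least $N/5$ of these pairs avoid the two cosets, and $x$ must be constant on each of them. The probability that this happens for some $\sigma$ is at most $2N(1-\delta)^{N/5}\le e^{-c_3N}$. Therefore
\begin{equation}\label{eq:lower}
\PP(x\text{ is ambiguous})\ge(p_1p_2)^q(N+1)^{-KN/q}-e^{-c_3N}.
\end{equation}
\end{example}

\begin{theorem}\label{thm:lower}
Under the hypotheses of Theorem~\ref{thm:main}, $\PP(x\text{ is ambiguous})\ge e^{-C\Psi(N)}$ for all large $N$.
\end{theorem}

\begin{proof}
Let $q$ attain the minimum defining $\Psi(N)$. The group $G$ has a subgroup of order $q$, and the first term in~\eqref{eq:lower} is at least $e^{-C_1\Psi(N)}$ for some $C_1$. Put $c'=\min(1/24,c_3/(2C_1))$. If $\Psi(N)\le c'N$, then $q\le N/24$, and~\eqref{eq:lower} is at least $e^{-C_1\Psi(N)}-e^{-2C_1\Psi(N)}$. If $\Psi(N)>c'N$, then the signal of Example~\ref{ex:factor} alone has probability at least $\delta^N\ge e^{-C\Psi(N)}$.
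\end{proof}

For most cyclic groups, Example~\ref{ex:coset} gives the correct constant as well.

\begin{theorem}[The exact exponent]\label{thm:exact}
Let $G=\Z_N$, with $S$ and $x$ as in Theorem~\ref{thm:main}. If $N\to\infty$ in such a way that
\begin{equation}\label{eq:regime}
q_N/N\to0\qquad\text{and}\qquad q_N/\sqrt{N\log N}\to\infty,
\end{equation}
then $\PP(x\text{ is ambiguous})=(p_1p_2)^{(1+o(1))q_N}$. In particular, the number of ambiguous signals in $S^{\Z_N}$ is $K^{N-(2+o(1))q_N}$.
\end{theorem}

\begin{remark}
Condition~\eqref{eq:regime} holds along a set of natural density one. Note that $N/q_N$ is the largest divisor of $N$ that is at most $\sqrt N$. If it is at most a fixed $L$, then $N$ has no prime factor in $(L,\sqrt N]$, and such integers have density zero. By~\cite[Theorem 1]{For}, only $o(X)$ integers $N\le X$ have a divisor in $(\sqrt X/\log^2X,\sqrt X]$. Hence $q_N>\sqrt N\log N$ for almost all $N$.
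\end{remark}

Write $q=q_N$, $M=N/q$ and $Q=q/M$. No divisor of $N$ lies strictly between $M$ and $q$, and~\eqref{eq:regime} gives $Q/\log N\to\infty$. The proof needs an uncertainty principle that gains a factor of two for signals with sum zero.

\begin{lemma}\label{lem:two}
Assume~\eqref{eq:regime} and let $N$ be large. If $D\in\{0,\pm1\}^{\Z_N}$ is non-zero, has sum zero, and satisfies $n(D)<q/2$, then $w(D)\ge2q(Q-1)/(Q+1)$.
\end{lemma}

\begin{proof}
Put $w=w(D)$. Factor $N=N_0N_1$, where the primes dividing $N_0$ are less than $Q$ and those dividing $N_1$ are at least $Q$. Since $Q/\log N\to\infty$, every $m\mid N_1$ satisfies
\begin{equation}\label{eq:rough}
\varphi(m)\ge m/2,\qquad\prod_{\ell\mid m}\ell^{1/(\ell-1)}\le2,
\end{equation}
where $\ell$ runs over primes.

Identify $\Z_N$ with $\Z_{N_0}\times\Z_{N_1}$ and choose a non-zero slice $W=D[t_0,\cdot\,]$. Let $m$ be the largest order of a character in $\supp\hat W$. Each such character is the restriction of a character in $\supp\hat D$. So $m\le2\varphi(m)\le2n(D)<q$, and hence $m\le M$. Now multiply $m$ by the prime factors of $N_0$, one at a time and with multiplicity. Each step gives a divisor of $N$ less than $QM=q$, which is therefore at most $M$. Thus $mN_0\le M$, and $b:=N_1/m\ge q$.

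For $j\in\Z_m$ let $W'[j]$ be the sum of $W$ over the residue class $j$ modulo $m$. Then $\sum_j|W'[j]|\le w$. For each prime $\ell\mid m$ choose $h_\ell\in\Z_m$ of order $\ell$, and lift it to the Sylow $\ell$-subgroup of $\Z_{N_1}$. If $\ell^a$ exactly divides $m$, the lift is $\ell^{a-1}$ times a generator of that subgroup. So every character whose order is not divisible by $\ell^a$ is trivial on the lift.

Apply to $W$ the difference operators along all these lifts. Only characters of order exactly $m$ survive, so the result is an integer signal that is constant on residue classes modulo $m$. Summing it over a class gives
\begin{equation}\label{eq:cong}
\sum_I(-1)^{|I|}\,W'[j+h_I]\in b\Z,\qquad h_I=\sum_{\ell\in I}h_\ell ,
\end{equation}
where $I$ runs over all sets of primes dividing $m$.

Choose the $h_\ell$ independently and uniformly. For $I\ne\emptyset$, the element $h_I$ is uniform among the elements of order $\prod_{\ell\in I}\ell$. There are at least $Q-1$ of these, and different $I$ give disjoint sets. So $\E\sum_{I\ne\emptyset}|W'[j+h_I]|\le w/(Q-1)$. By~\eqref{eq:cong}, every $W'[j]$ is within $w/(Q-1)$ of a multiple of $b$.

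Suppose one of these multiples is non-zero. As $D$ has $w/2$ entries of each sign, we get $w/2\ge|W'[j]|\ge q-w/(Q-1)$, which is the desired bound.

Otherwise $|W'[j]|\le w/(Q-1)$ for all $j$, and $\|W'\|^2\le w^2/(Q-1)$. Let $\chi$ have order $m$. Then $\widehat{W'}(\chi)=\hat W(\chi)\ne0$. By~\eqref{eq:cong}, $\widehat{W'}(\chi)\prod_\ell(1-\chi(-h_\ell))$ is a non-zero element of $b\Z[\zeta_m]$. The factor $1-\chi(-h_\ell)$ has norm $\ell^{\varphi(m)/(\ell-1)}$. So by~\eqref{eq:rough}, the geometric mean of $|\widehat{W'}|$ over the characters of order $m$ is at least $b/2$. The AM--GM inequality and Parseval's identity give
\[
\frac{q^2}{4}\le\frac{m}{\varphi(m)}\|W'\|^2\le\frac{2w^2}{Q-1}.
\]
Hence $w\ge2q$ once $Q\ge33$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We have $M\log N=o(q)$ and $q=o(N)$, so the lower bound follows from~\eqref{eq:lower}.

For the upper bound, use Proposition~\ref{prop:global} as before, and Proposition~\ref{prop:local} with $\tau=2q\log(1/\delta)/c_2$. The exceptional events have total probability at most $e^{-cN}+KC\delta^{2q}=O((p_1p_2)^q)$. Outside them, an ambiguous $x$ has a partner $y$ as in~\eqref{eq:near} such that every non-zero $D_i=g_i-f_i$ has $\psi(D_i)<\tau$. Then $n(D_i)<\tau=o(N)$, and so
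\[
n(D_i)\le\frac{\tau}{\log(eN/\tau)}=o(q).
\]
By Lemma~\ref{lem:orbits}, only $e^{o(q)}$ tuples $(D_1,\dots,D_K)$ can arise in this way.

Fix one of them. Each $D_i$ has sum zero because $|A_i|=|B_i|$. At least two of the $D_i$ are non-zero because $\sum_iD_i=0$ and $y\ne x$. The sets $\{D_i=-1\}$ are disjoint, and $x$ must equal $\alpha_i$ on the $i$-th of them. By Lemma~\ref{lem:two}, two of these sets have at least $(1-o(1))q$ elements. The tuple therefore arises with probability at most $(p_1p_2)^{(1-o(1))q}$, and a union bound finishes the proof. The count of ambiguous signals is the case $p_i=1/K$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Partitions of a given type}

In crystallography the number of atoms of each species is usually known. Following~\cite{BEG}, we say that a partition has \emph{type} $[n_1,\dots,n_K]$ if $|A_i|=n_i$.

\begin{corollary}
Let $K\ge3$ and $n_i\ge\delta N$ for all $i$. For large $N$, the proportion of partitions of $G$ of type $[n_1,\dots,n_K]$ that are homometric to an inequivalent partition is at most $e^{-c\Psi(N)}$.
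\end{corollary}

\begin{proof}
Order the parts by size, take any generic alphabet, and set $p_i=n_i/N$. The given type is then the most likely one, so it has probability at least $(N+1)^{-K}$. Conditioned on its type, the partition is uniform. Now apply Theorems~\ref{thm:BEG} and~\ref{thm:main}, and note that $\log N=o(\Psi(N))$.
\end{proof}

\subsection{Open questions}

\begin{enumerate}
\item Does Theorem~\ref{thm:main} hold for $K=2$? Proposition~\ref{prop:local} and Example~\ref{ex:coset} apply to two letters. What is missing is Step 2 of Proposition~\ref{prop:global}, since no randomness remains once $f_1$ is known.
\item For $S=\{0,\alpha,\beta\}$ our hypothesis excludes only rational and quadratic ratios $\beta/\alpha$. In those cases the cross-correlations cannot be separated as in Theorem~\ref{thm:BEG}. Is almost every signal still determined up to the evident symmetries?
\item When $N$ is prime, the failure probability is $e^{-\Theta(N)}$ and Theorem~\ref{thm:exact} does not apply. What is the constant in the exponent?
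\end{enumerate}

\end{document}
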